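# ON THE LENGTH OF THE PATH OF THE CAUCHY ALGORITHM IN THE $l_2$ NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the zigzag of the Cauchy algorithm can be when the method is applied, with exact line search, to a strictly convex quadratic function of $n\ge2$ variables. The Euclidean length of the whole path is at most $\sqrt{2(n-1)}$ times the distance from the starting point to the minimizer, whatever the conditioning. This constant is the best possible for every $n$. If instead the condition number is at most $\kappa$ and the dimension is free, the best constant is $\sqrt{(\ln\kappa)/2}+o(1)$ as $\kappa\to\infty$. Moreover, the path is never more than twice as long as the gradient flow curve with the same starting point.

**Key words.** Cauchy method, steepest descent, exact line search, path length.

## 1. Introduction

The Cauchy algorithm is usually introduced with a picture of a path that zigzags down a narrow valley. Its theory, however, deals almost entirely with the number of steps.

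Consider, after a translation that puts the minimizer at the origin, the function
$$f(x)=\tfrac12x^TQx, \tag{1}$$
where $Q\in\mathbb R^{n\times n}$ is symmetric and positive definite. We denote its distinct eigenvalues by $\lambda_1<\dots<\lambda_m$, its condition number by $\kappa=\lambda_m/\lambda_1$, and the $l_2$ norm by $\|\cdot\|$. With exact line search the iterates are
$$x^{k+1}=x^k-\alpha_kg^k,\qquad g^k=Qx^k,\qquad \alpha_k=\frac{(g^k)^Tg^k}{(g^k)^TQg^k}\in\Big[\frac1{\lambda_m},\frac1{\lambda_1}\Big]. \tag{2}$$
If an iterate is zero, the sequence stays there.

Classically, $(x^k)$ converges at rate $(\kappa-1)/(\kappa+1)$ in the norm induced by $Q$. Akaike, Ref. 1, showed that the directions asymptotically alternate between two limits. Karas, da Mota and Ribeiro, Ref. 6, asked what can be said in the $l_2$ norm, the one in which the picture is drawn. They proved that $\|x^{k+1}\|\le\sqrt{1-1/\kappa}\,\|x^k\|$ and described the path in the plane. The sharp rate was later found by Yuan, Ref. 8.

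The same picture suggests another question. How much of a detour is the zigzag? That is, how large can
$$L(x^0)=\sum_{k\ge0}\|x^{k+1}-x^k\|$$
be in comparison with $\|x^0\|$?

The rate in Ref. 6 bounds the ratio by a multiple of $\kappa$, and the usual Łojasiewicz argument, see Ref. 2, by a multiple of $\sqrt\kappa$. The theory of self-contracted paths, Ref. 4, 7, provides constants that depend only on $n$, but they grow at least exponentially.

The closest work is that of Gupta, Balakrishnan and Ramdas, Ref. 5. They consider the gradient flow, whose length for (1) is
$$\Lambda(Q,x^0)=\int_0^\infty\|Qe^{-tQ}x^0\|\,dt,$$
and the gradient method with a small constant stepsize, at most $1/\lambda_m$. For quadratics they find the worst ratio up to constant factors: it has order $\min\{\sqrt n,\sqrt{\ln\kappa}\}$. In that setting every coordinate in an eigenvector basis moves monotonically to zero. The Cauchy stepsize is never smaller than $1/\lambda_m$, and the coordinates may oscillate and grow. We know of no sharp length bound for it.

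We prove that, for $m\ge2$,
$$L(x^0)\le\sqrt{2(m-1)}\,\|x^0\|, \tag{3}$$
and that the resulting constant $\sqrt{2(n-1)}$ cannot be improved in any dimension $n\ge2$. We also prove
$$L(x^0)\le\sqrt{\frac{3+\ln(4\kappa)}2}\,\|x^0\|\qquad\text{and}\qquad L(x^0)\le2\Lambda(Q,x^0). \tag{4}$$
When the dimension is free, the first constant in (4) is optimal up to an additive term that vanishes as $\kappa\to\infty$.

Section 2 treats the plane, where the answer is elementary. Section 3 contains the proofs of (3) and (4). Section 4 constructs nearly extremal paths. In Section 5 we compare the exact line search with the best constant stepsize and state an open question.

## 2. The path in the plane

In any dimension, (2) gives $Qg^k=(g^k-g^{k+1})/\alpha_k$ and, when $g^{k+1}\neq0$,
$$(g^k)^Tg^{k+1}=0,\qquad (g^k)^Tg^{k+2}=\frac{\alpha_{k+1}}{\alpha_k}\|g^{k+1}\|^2>0. \tag{5}$$
So either $x^1=0$, in which case $L(x^0)=\|x^0\|$, or no iterate is zero.

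Let $n=2$ and $x^1\ne0$. By (5), all even steps point in one direction and all odd steps in a perpendicular one. The path is a staircase. If the two families have total lengths $L_0$ and $L_1$, then $\|x^0\|^2=L_0^2+L_1^2$, and hence
$$L(x^0)=L_0+L_1\le\sqrt2\,\|x^0\|.$$

Equality can occur. For $Q=\operatorname{diag}(1,6)$ and $x^0=(3\ \ 1)^T$ we get $x^1=\frac15(12\ \ {-1})^T$ and $x^2=\frac25x^0$. The first two steps both have length $3/\sqrt5$, so $L(x^0)=2\sqrt5=\sqrt2\,\|x^0\|$.

For $n\ge3$ the directions turn and this argument is lost. Nor can the coordinates be treated one at a time. For $Q=\operatorname{diag}(1,\kappa)$ and $x^0=(\kappa\ \ 1)^T$, the second coordinate is multiplied by $-(\kappa-1)/(\kappa+1)$ at each step. It starts at $1$ and travels a total distance $\kappa$. Motion along the large eigenvalues must therefore be charged to the coordinates of the small ones.

## 3. The length of the path in the $l_2$ norm

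Choose one unit vector in each eigenspace of $Q$ so that $x^0$ lies in their span. The iterates and the gradient flow remain in this span. Thus in this section we may take
$$Q=\operatorname{diag}(\lambda_1,\dots,\lambda_m).$$
For $x\ne0$ we write $g=Qx$, $\alpha$ for the stepsize at $x$, and $x^+$, $x^{++}$ for the next two iterates, with gradients $g^+$, $g^{++}$. The relation $g^Tg^+=0$ reads
$$\sum_{i=1}^m(1-\alpha\lambda_i)g_i^2=0. \tag{6}$$
Let $J=J(x)\ge1$ be the largest index with $\alpha\lambda_J\le1$.

We call $b\in\mathbb R^m$ *admissible* if $b\ge0$ and $b_1>0$. For such $b$ define
$$w_i(b)=\sum_{j\le i}b_j\frac{\lambda_j}{\lambda_i}\Big(2-\frac{\lambda_j}{\lambda_i}\Big),\qquad V(x,b)=\sum_{i=1}^m\frac{x_i^2}{w_i(b)}+2\sum_{j=1}^mb_j.$$
The coefficient of each $b_j$, $j\le i$, in $w_i(b)$ lies in $(0,1]$, and that of $b_i$ is $1$. Hence $w_i(b)>0$ and $w_i(b)\ge b_i$. The first lemma shows how to update $b$ so that $V$ pays for one step.

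**Lemma 3.1.** Let $x\ne0$ and $\beta\ge0$, and let $b$ be admissible with $b_j=0$ for $j>J$. Set $b_j^+=(1-\alpha\lambda_j/2)^2b_j$. Then $b^+$ is admissible and
$$2\|x-x^+\|+V(x^+,b^+)\le\sum_{i\le J}\frac{x_i^2}{w_i(b)}+\sum_{i>J}\frac{x_i^2}{w_i(b)+\beta}+2\sum_{j\le J}b_j+\beta. \tag{7}$$

**Proof.** Admissibility follows from $\alpha\lambda_1\le1$. Replacing $Q$ by $\alpha Q$ changes neither the iterates nor the weights, so we assume $\alpha=1$. For $j\le J$ put $y_j=2b_j\lambda_j$ and $z_j=\lambda_j/2\le1/2$. With sums over $j\le\min\{i,J\}$, define
$$\sigma_i=\sum_jy_j,\qquad\omega_i=\sum_jy_j(1-z_j),\qquad c_i=\frac{\sigma_i}{\omega_i^2},$$
$$h_i=\lambda_i^2w_i(b)=\sum_jy_j(\lambda_i-z_j),\qquad h_i^+=\lambda_i^2w_i(b^+)=\sum_jy_j(1-z_j)^2(\lambda_i-z_j).$$

The function $z\mapsto(1-z)^2(\lambda_i-z)$ is convex for $z\le\min\{1,\lambda_i\}$. Jensen's inequality with weights $y_j/\sigma_i$ gives $h_i^+\ge(\omega_i/\sigma_i)^2h_i$. Since $h_i=\omega_i-(1-\lambda_i)\sigma_i$, we obtain
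$$\frac1{h_i}=\frac1{\omega_i}+c_i(1-\lambda_i)+\frac{(1-\lambda_i)^2\sigma_i^2}{\omega_i^2h_i}\ge\frac1{\omega_i}+c_i(1-\lambda_i)+\frac{(1-\lambda_i)^2}{h_i^+}. \tag{8}$$
We now make the first two coefficients independent of $i$. Set $\omega=\omega_J$, $c=c_J$ and
$$R_i=\frac1{\omega+\beta}+c(1-\lambda_i)+\frac{(1-\lambda_i)^2}{h_i^+}.$$

For $2\le i\le J$, using $z_i\le1/2$ and $\omega_{i-1}\le\sigma_{i-1}$,
$$\Big(\frac{\omega_i}{\omega_{i-1}}\Big)^2\ge\Big(1+\frac{y_i}{2\sigma_{i-1}}\Big)^2\ge\frac{\sigma_i}{\sigma_{i-1}},$$
that is, $c_i\le c_{i-1}$. So for $i\le J$ we have $c_i\ge c$, $\omega_i\le\omega$ and $1-\lambda_i\ge0$. Then (8) gives
$$\frac1{h_i}\ge R_i\qquad(i\le J). \tag{9}$$

For $i>J$ we have $\omega_i=\omega$, $c_i=c$ and $\lambda_i>1$. In particular $h_i\ge\lambda_i\omega$, and therefore
$$\frac1{h_i}-\frac1{h_i+\beta\lambda_i^2}\le\frac1{\lambda_i\omega}-\frac1{\lambda_i\omega+\beta\lambda_i^2}=\frac{\beta}{\omega(\omega+\beta\lambda_i)}\le\frac1\omega-\frac1{\omega+\beta}.$$
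Together with (8), this gives
$$\frac1{h_i+\beta\lambda_i^2}\ge R_i\qquad(i>J). \tag{10}$$

Multiply (9) and (10) by $g_i^2$ and add. The terms containing $c$ cancel by (6), leaving
$$\sum_{i\le J}\frac{x_i^2}{w_i(b)}+\sum_{i>J}\frac{x_i^2}{w_i(b)+\beta}\ge\frac{\|g\|^2}{\omega+\beta}+\sum_{i=1}^m\frac{(x_i^+)^2}{w_i(b^+)}.$$
Also $2\sum_{j\le J}(b_j-b_j^+)=\sum_{j\le J}y_j(1-z_j/2)\ge\omega$. Thus the right side of (7) exceeds $V(x^+,b^+)$ by at least
$$\frac{\|g\|^2}{\omega+\beta}+\omega+\beta\ge2\|g\|=2\|x-x^+\|.\qquad\square$$

**Lemma 3.2.** For every $x\ne0$,
$$L(x)\le\sqrt2\sum_{i\le J}|x_i|+\Big(\sum_{i>J}x_i^2\Big)^{1/2}.$$

**Proof.** Given any admissible $b$, let $\tilde b$ be obtained by setting its entries after the $J$-th to zero, and let $\beta=\sum_{j>J}b_j$. Then $w_i(b)=w_i(\tilde b)$ for $i\le J$, and $w_i(b)\le w_i(\tilde b)+\beta$ for $i>J$. By Lemma 3.1,
$$2\|x-x^+\|+V(x^+,\tilde b^+)\le V(x,b).$$
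Repeating this at each nonzero iterate and using $V\ge0$, we get $2L(x)\le V(x,b)$ for every point $x$ and every admissible $b$.

Apply this last inequality at $x^+$. It shows that the right side of (7) is at least $2L(x)$. In (7) choose
$$b_j=\frac{|x_j|}{\sqrt2}+\varepsilon\quad(j\le J),\qquad\beta=\Big(\sum_{i>J}x_i^2\Big)^{1/2}+\varepsilon,$$
use $w_i(b)\ge b_i$, and let $\varepsilon\downarrow0$. □

Lemma 3.2 is not yet sharp. To reach (3) we must count the last two coordinates as one, as the staircase does in the plane. Let $m\ge2$, $\mu=\lambda_{m-1}$ and $\nu=\lambda_m$. Split the indices into $I=\{1,\dots,m-2\}$, possibly empty, and $T=\{m-1,m\}$, and define
$$N(x)=\sum_{i\in I}|x_i|+\|x_T\|.$$
We call the step at $x\neq0$ *short* if $\alpha\mu\le1$, and *long* otherwise.

**Lemma 3.3.** Let $x\ne0$. If $x^+=0$, or if one of the steps at $x$ and $x^+$ is long, then $L(x)\le\sqrt2\,N(x)$.

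**Proof.** If $x^+=0$, then $L(x)=\|x\|\le N(x)$. If the step at $x$ is long, then $J\le m-2$ and Lemma 3.2 gives
$$L(x)\le\sqrt2\sum_{i\in I}|x_i|+\|x_T\|. \tag{11}$$

It remains to consider a short step followed by a long one. Scale $Q$ so that $\alpha=1$. Then $\mu\le1\le\nu$. We have $g^T Qg\ge\mu\|g\|^2$ and $(g^+)^TQg^+<\mu\|g^+\|^2$, while $|g_i^+|\le|g_i|$ for $i\in I$. Hence
$$(\nu-\mu)(g_m^+)^2<\sum_{i\in I}(\mu-\lambda_i)(g_i^+)^2\le\sum_{i\in I}(\mu-\lambda_i)g_i^2\le(\nu-\mu)g_m^2.$$
Since $g_m^+=(1-\nu)g_m$, this forces $\nu<2$.

Let $S=\sum_{i\in I}(1-\lambda_i)g_i^2$, so that $0\le S\le\|g_I\|^2$. By (6),
$$S+(1-\mu)g_{m-1}^2=(\nu-1)g_m^2.$$
Thus $S\le g_m^2$ as well, and so $S\le\|g_I\|\,|g_m|\le\nu\|g_I\|\,\|x_T\|$. It follows that
$$g_T^Tx_T^+=(1-\mu)\Big(\frac1\mu-\frac1\nu\Big)g_{m-1}^2-\frac S\nu\ge-\|g_I\|\,\|x_T\|.$$
As $x_T=g_T+x_T^+$, we get
$$\|g\|^2+\|x_T^+\|^2=\|g_I\|^2+\|x_T\|^2-2g_T^Tx_T^+\le(\|g_I\|+\|x_T\|)^2.$$
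Now apply (11) at $x^+$:
$$L(x)\le\|g\|+\|x_T^+\|+\sqrt2\sum_{i\in I}|x_i^+|\le\sqrt2\Big(\|g_I\|+\|x_T\|+\sum_{i\in I}|x_i^+|\Big).$$
The last expression is at most $\sqrt2\,N(x)$, because $|g_i|+|x_i^+|=|x_i|$ for $i\in I$. □

**Lemma 3.4.** If $x$ and $x^+$ are nonzero and the steps at both are short, then
$$\|x-x^{++}\|\le N(x)-N(x^{++}).$$

**Proof.** Let $\alpha$ and $\alpha'$ be the two stepsizes. Then $x_i^{++}=p_ix_i$, where $p_i=(1-\alpha\lambda_i)(1-\alpha'\lambda_i)$, and
$$1\ge p_1\ge\dots\ge p_{m-1}\ge0.$$
For $i<m$ put $\theta_i=(1-\alpha\lambda_i)g_i^2\ge0$. By (6),
$$\theta:=\sum_{i<m}\theta_i=(\alpha\nu-1)g_m^2.$$
We have $\theta>0$, since otherwise every term of (6) would vanish and $g^+$ would be zero. The relation $(g^+)^Tg^{++}=0$ says that
$$\theta p_m=\sum_{i<m}\theta_ip_i. \tag{12}$$
So $p_m$ is an average of the other multipliers. Setting $q=1-p_{m-1}$ and $\delta=p_m-p_{m-1}$, we obtain $0\le\delta\le q$.

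Let $G=\|x_I-x_I^{++}\|$. We claim that
$$2\delta|x_m|\le G. \tag{13}$$
From (12), $\theta\delta=\sum_{i\in I}\theta_i(p_i-p_{m-1})\le\|g_I\|^2$. Also $\delta\le p_m=(\alpha\nu-1)(\alpha'\nu-1)$. Multiplying these inequalities and dividing by $\alpha\nu-1>0$,
$$\delta^2\nu^2x_m^2\le(\alpha'\nu-1)\|g_I\|^2\le\frac{(\alpha'\nu)^2}4\|g_I\|^2.$$
On the other hand, $1-p_i=\alpha'\lambda_i+\alpha\lambda_i(1-\alpha'\lambda_i)\ge\alpha'\lambda_i$ for $i\in I$, so $G\ge\alpha'\|g_I\|$. This proves (13).

Put $X=\|x_T\|$ and $E=qX-\delta|x_m|$, so that $E\ge q(X-|x_m|)\ge0$. Since
$$x_T^{++}=(1-q)x_T+(0\ \ \delta x_m)^T,$$
the triangle inequality gives $\|x_T^{++}\|\le X-E$. Hence
$$N(x)-N(x^{++})\ge\sum_{i\in I}(1-p_i)|x_i|+E\ge G+E.$$
Furthermore, by (13),
$$\begin{aligned}\|x_T-x_T^{++}\|^2&=q^2X^2-2q\delta x_m^2+\delta^2x_m^2\\&=E^2+2\delta|x_m|\,q(X-|x_m|)\le E^2+GE.\end{aligned}$$
Therefore $\|x-x^{++}\|^2\le G^2+GE+E^2\le(G+E)^2$. □

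**Theorem 3.1.** Suppose that the matrix $Q$ in (1) has $m\ge2$ distinct eigenvalues. Then the sequence (2) satisfies
$$L(x^0)\le\sqrt2\,N(x^0)\le\sqrt{2(m-1)}\,\|x^0\|.$$

**Proof.** Take the steps in pairs. As long as Lemma 3.4 applies at $x^{2j}$, the orthogonality of consecutive steps gives
$$\|x^{2j}-x^{2j+1}\|+\|x^{2j+1}-x^{2j+2}\|\le\sqrt2\,\|x^{2j}-x^{2j+2}\|\le\sqrt2\big(N(x^{2j})-N(x^{2j+2})\big).$$
If it applies for every $j$, we add these inequalities. Otherwise let $j$ be the first index at which it does not. Then $L(x^{2j})\le\sqrt2\,N(x^{2j})$, by Lemma 3.3 or because $x^{2j}=0$, and we add this to the preceding inequalities. In both cases $L(x^0)\le\sqrt2\,N(x^0)$.

Finally, $N(x^0)$ is a sum of $m-1$ numbers whose squares add up to $\|x^0\|^2$. The Cauchy-Schwarz inequality gives the second bound. □

Geometrically, flattening the level sets may increase the number of zigzags without limit, but in a fixed dimension the path stays within a fixed multiple of the straight segment. We next give a bound that does not involve the dimension. Its proof uses a discrete form of the classical time-weighted energy estimate for gradient flows, Ref. 3, and the Łojasiewicz argument for the tail.

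**Theorem 3.2.** For the function (1) and the sequence (2),
$$L(x^0)\le\sqrt{\frac{3+\ln(4\kappa)}2}\,\|x^0\|.$$

**Proof.** By the remark after (5), we may assume that no iterate is zero. With $F_k=(x^k)^TQx^k$, formula (2) gives
$$F_k-F_{k+1}=\alpha_k\|g^k\|^2,\qquad\|x^k\|^2-\|x^{k+1}\|^2=\alpha_k(F_k+F_{k+1}). \tag{14}$$
Let $t_k=\sum_{j<k}\alpha_j$, which tends to infinity. Define $s(t)=\|g^k\|$ on $[t_k,t_{k+1})$ and $F(t)=\int_t^\infty s^2$. Then $L(x^0)=\int_0^\infty s$. The function $F$ is affine on each of these intervals, with $F(t_k)=F_k$. Summing the second identity in (14),
$$\|x^0\|^2=2\int_0^\infty F(t)\,dt=\int_0^\infty2t\,s(t)^2dt.$$

Let $\tau=4/\lambda_1$, and let $E_1,E_2,E_3$ be the parts of the last integral over $[0,\alpha_0]$, $[\alpha_0,\tau]$ and $[\tau,\infty)$. Since $s$ is constant on the first interval and $\tau/\alpha_0\le4\kappa$,
$$\int_0^{\alpha_0}s=\sqrt{E_1},\qquad\int_{\alpha_0}^\tau s\le\Big(E_2\int_{\alpha_0}^\tau\frac{dt}{2t}\Big)^{1/2}\le\sqrt{\tfrac12\ln(4\kappa)E_2}.$$
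On $[t_k,t_{k+1})$ we have $s^2\ge\lambda_1F_k\ge\lambda_1F$. Hence
$$\int_\tau^\infty s\le\int_\tau^\infty\frac{-F'}{\sqrt{\lambda_1F}}=\sqrt{\tau F(\tau)}\le\sqrt{E_3/2}.$$
Add the three estimates and apply the Cauchy-Schwarz inequality. □

The last result of this section compares each path with its own flow curve. It rests on the Newton interpolation series of the exponential, with each node $1/\alpha_k$ taken twice.

**Theorem 3.3.** For the function (1) and the sequence (2), $L(x^0)\le2\Lambda(Q,x^0)$.

**Proof.** Since $\Lambda(Q,x^0)\ge\|x^0\|$, we may again assume that no iterate is zero. Set $\rho_{2k}=\rho_{2k+1}=1/\alpha_k$ and
$$\pi_j(\lambda)=\prod_{i<j}\Big(1-\frac\lambda{\rho_i}\Big),\qquad P_0(t)=e^{-\rho_0t},\qquad P_j(t)=\rho_{j-1}\int_0^te^{-\rho_j(t-s)}P_{j-1}(s)\,ds.$$
For $j\ge1$ we have $P_j'=\rho_{j-1}P_{j-1}-\rho_jP_j$. By induction, $0\le P_j(t)\le(\lambda_mt)^j/j!$ and $\int_0^\infty P_j=1/\rho_j$.

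For $0\le\lambda\le\lambda_m$ we have $|\pi_j(\lambda)|\le\kappa^j$. So the series $H(t)=\sum_jP_j(t)\pi_j(\lambda)$ can be differentiated term by term:
$$H'=\sum_jP_j\rho_j(\pi_{j+1}-\pi_j)=-\lambda H.$$
As $H(0)=1$, we get $H(t)=e^{-\lambda t}$. The case $\lambda=0$ gives $\sum_jP_j=1$.

Now $(g^0)^T\pi_{2k}(Q)g^0=\|g^k\|^2$ and $(g^0)^T\pi_{2k+1}(Q)g^0=(g^k)^Tg^{k+1}=0$. Therefore
$$\|e^{-tQ/2}g^0\|^2=\sum_kP_{2k}(t)\|g^k\|^2\ge\Big(\sum_kP_{2k}(t)\|g^k\|\Big)^2.$$
Taking square roots and integrating over $t\ge0$ gives $2\Lambda(Q,x^0)\ge\sum_k\alpha_k\|g^k\|$. □

## 4. The sharpness of the bounds

To construct long paths we add one stiff variable to a given problem. With a suitable starting point, every step makes an angle of about $45^\circ$ with the space of the original variables, while those variables nearly follow their gradient flow.

**Lemma 4.1.** Let $A$ be a diagonal matrix with diagonal entries in $(0,1]$, let $y\ne0$, and let $\nu\ge20$. For $Q=\operatorname{diag}(A,\nu)$ and $x^0=(y,\ \|Ay\|/\nu)$,
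$$\frac{L(x^0)}{\|x^0\|}\ge\sqrt2\Big(1-\frac9\nu\Big)\frac{\Lambda(A,y)}{\|y\|}.$$

**Proof.** Write $g^k=(u^k,v_k)$ with $v_k\in\mathbb R$, and set
$$r_k=\frac{|v_k|}{\|u^k\|},\qquad a_k=\frac{(u^k)^TAu^k}{\|u^k\|^2}\in(0,1].$$
We show by induction that $u^k\ne0$, $v_k\ne0$ and
$$|\ln r_k|\le\frac5\nu(a_0-a_k). \tag{15}$$
This holds for $k=0$, since $r_0=1$. If it holds for $k$, then $r_k\ge1/2$ and
$$\alpha_k\le\frac{1+r_k^{-2}}\nu\le\frac5\nu\le\frac14.$$

Abbreviate $\alpha=\alpha_k$ and $a=a_k$. Let $\langle\cdot\rangle$ denote the average over the diagonal entries $\lambda$ of $A$ with weights $(u_i^k)^2/\|u^k\|^2$, and let $D=\langle(\lambda-a)^2\rangle$. Then
$$M:=\frac{\|u^{k+1}\|^2}{\|u^k\|^2}=\langle(1-\alpha\lambda)^2\rangle=(1-\alpha a)^2+\alpha^2D\in(0,1].$$
The orthogonality of $g^k$ and $g^{k+1}$ gives $|v_kv_{k+1}|=(1-\alpha a)\|u^k\|^2>0$. Thus $r_kr_{k+1}=(1-\alpha a)/\sqrt M$ and
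$$|\ln(r_kr_{k+1})|=\frac12\ln\Big(1+\frac{\alpha^2D}{(1-\alpha a)^2}\Big)\le\alpha^2D.$$
On the other hand, since $\langle a-\lambda\rangle=0$,
$$M(a_k-a_{k+1})=\langle(a-\lambda)(1-\alpha\lambda)^2\rangle=\alpha\langle(a-\lambda)^2(2-\alpha\lambda-\alpha a)\rangle\ge\alpha D.$$
Hence $|\ln(r_kr_{k+1})|\le\frac5\nu(a_k-a_{k+1})$, which gives (15) for $k+1$.

By (15), for every $k$,
$$\|g^k\|\ge\sqrt{2r_k}\,\|u^k\|\ge\sqrt2\,(1-3/\nu)\|u^k\|.$$
Let $c=1/(1-5/\nu)$, so that $1-s\ge e^{-cs}$ for $0\le s\le5/\nu$. Comparing coordinates, we get $\|u^k\|\ge\|e^{-ctA}Ay\|$ for all $t\ge t_k=\sum_{j<k}\alpha_j$. Integration over $[t_k,t_{k+1}]$ and summation give
$$\sum_k\alpha_k\|u^k\|\ge(1-5/\nu)\Lambda(A,y).$$
Since $\|x^0\|\le(1+1/\nu)\|y\|$, the result follows. □

It remains to choose long flow curves. As in Ref. 5, we use eigenvalues in geometric progression.

**Theorem 4.1.** For every $n\ge2$, the supremum of $L(x^0)/\|x^0\|$ over all symmetric positive definite $Q\in\mathbb R^{n\times n}$ and all $x^0\ne0$ equals $\sqrt{2(n-1)}$.

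**Proof.** The upper bound is Theorem 3.1, the ratio being $1$ when $m=1$. For $0<\varepsilon<1$ take
$$A=\operatorname{diag}(1,\varepsilon^2,\dots,\varepsilon^{2(n-2)}),\qquad y=(1\ \cdots\ 1)^T\in\mathbb R^{n-1}.$$
To each diagonal entry $\lambda$ assign the interval $(\varepsilon/\lambda,1/(\varepsilon\lambda))$. These intervals are disjoint, and on each we use $\|Ae^{-tA}y\|\ge\lambda e^{-\lambda t}$. This gives
$$\frac{\Lambda(A,y)}{\|y\|}\ge\sqrt{n-1}\,\big(e^{-\varepsilon}-e^{-1/\varepsilon}\big).$$
Apply Lemma 4.1 and let $\nu\to\infty$ and $\varepsilon\to0$. □

**Theorem 4.2.** Let $C(\kappa)$ be the supremum of $L(x^0)/\|x^0\|$ over all dimensions, all symmetric positive definite $Q$ with condition number at most $\kappa$, and all $x^0\ne0$. Then
$$C(\kappa)=\sqrt{\tfrac12\ln\kappa}+o(1)\qquad\text{as }\kappa\to\infty.$$

**Proof.** The upper bound follows from Theorem 3.2. For $K>1$ take
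$$A_d=\operatorname{diag}(K^{-1/d},K^{-2/d},\dots,K^{-1}),\qquad y_d=d^{-1/2}(1\ \cdots\ 1)^T\in\mathbb R^d.$$
For each $t>0$, convergence of Riemann sums gives
$$\lim_{d\to\infty}\|A_de^{-tA_d}y_d\|^2=\frac1{\ln K}\int_{1/K}^1\lambda e^{-2\lambda t}d\lambda=\frac{\varphi(t/K)-\varphi(t)}{4t^2\ln K},$$
where $\varphi(s)=(1+2s)e^{-2s}$ decreases from $1$ to $0$. The last numerator lies in $[0,1]$, so it does not exceed its square root. By Fatou's lemma and Frullani's integral,
$$\liminf_{d\to\infty}\Lambda(A_d,y_d)\ge\frac1{2\sqrt{\ln K}}\int_0^\infty\frac{\varphi(t/K)-\varphi(t)}t\,dt=\frac12\sqrt{\ln K}.$$
For large $\kappa$, apply Lemma 4.1 with $\nu=\ln\kappa$ and $K=\kappa/\ln\kappa$. The resulting matrix $Q$ has condition number $\kappa$, and so
$$C(\kappa)\ge\Big(1-\frac9{\ln\kappa}\Big)\sqrt{\frac{\ln\kappa-\ln\ln\kappa}2}=\sqrt{\tfrac12\ln\kappa}-o(1).\qquad\square$$

## 5. Discussion

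The constant $\sqrt{2(n-1)}$ has a simple reading. For the gradient flow of a quadratic in $\mathbb R^d$, the worst ratio of length to distance is $\sqrt d$. The upper bound holds because the coordinates are monotone, and the lower bound is contained in the proof of Theorem 4.1. Our nearly extremal Cauchy paths spend one dimension on the oscillation and follow a long flow curve in the other $n-1$, at the price of a factor $\sqrt2$. Theorem 3.1 says that no more elaborate pattern of oscillations produces a larger ratio.

It was observed in Ref. 6 that, in the $l_2$ norm, the exact line search has a worse one-step rate than the constant stepsize $2/(\lambda_1+\lambda_m)$. For the length the comparison is reversed. Started at an eigenvector of $\lambda_m$, that constant stepsize multiplies the iterate by $-(\kappa-1)/(\kappa+1)$ at each step and travels the distance $\kappa\|x^0\|$, already in the plane. For $\kappa=10^6$ this is a million times the initial distance. By Theorem 3.2, the Cauchy path for the same $\kappa$ is shorter than $3.02\,\|x^0\|$ in every dimension.

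One constant is left undetermined. What is the smallest $c$ such that $L(x^0)\le c\,\Lambda(Q,x^0)$ for all $Q$ and $x^0$? Theorem 3.3 gives $c\le2$. Theorem 4.1 and the bound $\Lambda(Q,x^0)\le\sqrt n\,\|x^0\|$ give $c\ge\sqrt2$.
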